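# Population estimation from repeats: a short proof of the performance guarantee

Claude

*Autonomous unpublished manuscript*

**Abstract**—A finite population is sampled uniformly and independently until $r$ repeats occur. Orlitsky, Santhanam and Viswanathan stated exponential bounds on the error of an unbiased estimate of the population size under this rule. We prove these bounds, for every population size and every $r$, from one double count and the inequality $1-u\le e^{-u}$.

## I. SUMMARY

In capture-recapture experiments, and in measurements of databases and networks, the size of a population is inferred from how often random samples repeat. We give a short proof of a guarantee on the accuracy of this inference.

Samples are drawn independently and uniformly from a set of $k\ge1$ symbols. A sample is a *repeat* if it equals an earlier one. Among the first $t\ge0$ samples, let $M_t$ count the distinct symbols and $R_t=t-M_t$ the repeats. Fix an integer $r\ge1$, and stop at the time $N_r$ of the $r$th repeat, so that $r<N_r\le k+r$. For example, the samples $a,b,a,c,b$ have $(M_1,\dots,M_5)=(1,2,2,3,3)$, $N_1=3$ and $N_2=5$.

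Orlitsky, Santhanam and Viswanathan [1] estimate $k$ by

$$
\hat k=\hat k(N_r,r)=\frac{B(N_r,\,N_r-r)}{B(N_r-1,\,N_r-r)},\tag{1}
$$

where $B(n,m)$ is the Stirling number of the second kind. Their main result [1, Theorem 11], stated there without proof, is

$$
\Pr\big(\hat k\notin k(1\pm\alpha)\big)\le
\begin{cases}
(1-\alpha)^re^{r\alpha}+(1+\alpha)^re^{-r\alpha}, & 0<\alpha<1,\\[2pt]
(1+\alpha)^re^{-r\alpha}, & \alpha\ge1.
\end{cases}\tag{2}
$$

The display is partly illegible in our copy of [1], and (2) is our reading of it. We prove (2) for all $k$, $r$ and $\alpha$, with no asymptotic error term.

### A. Schnabel's approach

The stopping rule, and unbiased estimation from $N_r$, go back to Goodman [2]; see also Darroch [3]. An older estimate, due to Schnabel [4], also uses the times of the earlier repeats. Under the present stopping rule it equals $W/r$, where

$$
W=M_1+M_2+\cdots+M_{N_r-1}.
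$$

We know of no published proof of (2). The closest argument is that of Bressan, Peserico and Pretto [5], who treat $W/r$ in place of $\hat k$. For $0<\alpha<1$ they bound its lower and upper tails by

$$
\exp\Big(-\frac{r\alpha^2}{2}\Big)\quad\text{and}\quad\exp\Big(-\frac{r\alpha^2}{2(1+2\alpha+1/r)}\Big).\tag{3}
$$

Their proof quotes Freedman's martingale inequality [6], bounds the conditional variances, and handles the upper tail with an additional first-passage argument.

### B. The approach taken here

A double count shows that $\hat k$ is the average of Schnabel's estimate given $N_r$. Averaging cannot increase an exponential moment, and the exponential moments of $W$ can be bounded one sample at a time. A single use of Markov's inequality then covers both tails.

No Stirling number has to be estimated, the distribution of $N_r$ is not needed, and no concentration theorem is quoted. Even for $W/r$, the argument removes all three ingredients of [5] listed above and gives bounds smaller than (3).

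The techniques are classical. The averaging is Rao–Blackwellization [7], and the identity in Lemma 3 is what the Lehmann–Scheffé theory of unbiased estimation [8] predicts. Lemma 2 uses the standard exponential supermartingale that compares a count of events with the sum of their conditional probabilities, as in Freedman [9]. Its bound is the moment generating function of a Gamma variable, a distribution that plays a similar role in Huber's estimate of a Bernoulli mean [10]. Our contribution is to combine these ideas, through the count in Lemma 1, into a proof of (2).

## II. PRELIMINARIES: PATTERNS OF A FIXED LENGTH

The *pattern* of a sequence is obtained by renaming its symbols $1,2,\dots$ in order of first appearance. Thus $a,b,a,c,b$ has pattern $12132$. Let $\Psi(n,m)$ be the set of patterns of length $n$ with $m$ symbols. These correspond to the partitions of $n$ positions into $m$ nonempty blocks, so $|\Psi(n,m)|=B(n,m)$.

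For a pattern $\psi$, let $M_t(\psi)$ count the distinct symbols in its first $t$ positions. The *weight* $w(\psi)$ is the sum of $M_t(\psi)$ over all positions $t$ of $\psi$.

**Lemma 1.** For $1\le m<n$,

$$
\sum_{\psi\in\Psi(n-1,m)}w(\psi)=(n-m)\,B(n,m).
$$

*Proof.* The right side counts the patterns in $\Psi(n,m)$ with one of their $n-m$ repeats marked. Inserting or deleting a repeat preserves the order of first appearances. Hence these marked patterns are obtained, each exactly once, by inserting a marked repeat into some $\psi\in\Psi(n-1,m)$. Immediately after position $t$ of $\psi$ there are $M_t(\psi)$ symbols available to repeat, so $\psi$ admits $w(\psi)$ insertions. ∎

## III. THE WEIGHT OF THE SAMPLE

Schnabel's sum $W$ is the weight of the pattern seen just before the $r$th repeat. The following bound allows $\lambda$ of either sign, which is why it serves for both tails.

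**Lemma 2.** For all real $\lambda<1$,

$$
E\,e^{\lambda W/k}\le(1-\lambda)^{-r}.
$$

*Proof.* For $0\le t\le N_r$ define the positive variable

$$
Z_t=(1-\lambda)^{R_t}\exp\Big(\frac{\lambda}{k}\sum_{0\le i<t}M_i\Big),
$$

and let $Z_t=Z_{N_r}$ for $t>N_r$. Condition on the first $t$ samples, which determine $Z_t$. If $R_t\ge r$, then $Z_{t+1}=Z_t$. Otherwise the next sample is a repeat with probability $p=M_t/k$, and $Z_{t+1}/Z_t$ has conditional mean

$$
e^{\lambda p}\big(1-p+p(1-\lambda)\big)=e^{\lambda p}(1-\lambda p)\le1.
$$

Thus $EZ_{t+1}\le EZ_t$ for all $t$. Since $N_r\le k+r$,

$$
(1-\lambda)^r\,E\,e^{\lambda W/k}=EZ_{k+r}\le Z_0=1.\qquad∎
$$

## IV. FIRST REPEAT: THE TWO ESTIMATES AGREE

When $r=1$, the samples before time $N_1$ are distinct. Therefore

$$
W=1+2+\cdots+(N_1-1)=\binom{N_1}{2}=\hat k(N_1,1),
$$

and Lemma 2 is already a statement about $\hat k$. For larger $r$, several patterns can lead to the same stopping time, and the equality holds on average.

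## V. MULTIPLE REPEATS: AVERAGING GIVEN $N_r$

**Lemma 3.** For all $k,r\ge1$, $\;E(W\mid N_r)=r\hat k$.

*Proof.* Fix $n$ with $r<n\le k+r$, and put $m=n-r$. We have $N_r=n$ exactly when the first $n-1$ samples have a pattern $\psi\in\Psi(n-1,m)$ and the $n$th sample is a repeat. In that case $W=w(\psi)$. Every such $\psi$ arises in this way from the same number of equally likely sequences of length $n$, namely $k(k-1)\cdots(k-m+1)\cdot m$. So $\psi$ is uniform given $N_r=n$, and Lemma 1 yields

$$
E(W\mid N_r=n)=\frac{r\,B(n,m)}{B(n-1,m)}=r\,\hat k(n,r).\qquad∎
$$

**Example 1.** If $r=2$ and $N_2=4$, the first three samples have pattern $112$, $121$ or $122$. The weights are $4$, $5$ and $5$, with average $14/3$. This is twice $\hat k(4,2)=B(4,2)/B(3,2)=7/3$.

The guarantee now follows.

**Theorem 4.** For all integers $k,r\ge1$,

$$
\begin{aligned}
\Pr\big(\hat k\ge(1+\alpha)k\big)&\le(1+\alpha)^re^{-r\alpha}&&\text{for }\alpha>0,\\
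\Pr\big(\hat k\le(1-\alpha)k\big)&\le(1-\alpha)^re^{r\alpha}&&\text{for }0<\alpha<1.
\end{aligned}
$$

In particular, (2) holds.

*Proof.* By Lemma 3, Jensen's inequality and Lemma 2, for every $\lambda<1$,

$$
E\,e^{\lambda r\hat k/k}=E\,e^{\lambda E(W\mid N_r)/k}\le E\,e^{\lambda W/k}\le(1-\lambda)^{-r}.\tag{4}
$$

Let $x=1+\alpha$ for the first bound and $x=1-\alpha$ for the second, and take $\lambda=1-1/x<1$. Since $\lambda$ has the sign of $x-1$, the event in question is in both cases

$$
\lambda r\hat k/k\ \ge\ \lambda rx=r(x-1).
$$

By Markov's inequality and (4), its probability is at most

$$
(1-\lambda)^{-r}e^{-r(x-1)}=x^re^{-r(x-1)},
$$

as claimed. Adding the two bounds gives (2) for $\alpha<1$. For $\alpha\ge1$ only the upper tail contributes, because $\hat k>0$. ∎

Since (4) also bounds $E\,e^{\lambda W/k}$, the theorem holds with $W/r$ in place of $\hat k$. To compare it with (3), write the two bounds as $e^{-rh(\alpha)}$ and $e^{-rh(-\alpha)}$, where $h(u)=u-\ln(1+u)$. For $\alpha>0$ and $0<\alpha<1$ respectively,

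$$
\frac{\alpha^2}{2(1+\alpha)}<h(\alpha)=\int_0^\alpha\frac{u\,du}{1+u}<\frac{\alpha^2}{2},
\qquad
h(-\alpha)=\int_0^\alpha\frac{u\,du}{1-u}>\frac{\alpha^2}{2}.\tag{5}
$$

Both bounds are therefore smaller than those in (3).

Inequality (4) also yields the unbiasedness and variance statements of [1, Lemmas 3, 4 and 9].

**Corollary 5.** For all $k,r\ge1$, $\;E\hat k=k$ and $\operatorname{var}\hat k\le k^2/r$.

*Proof.* The variable $Y=r\hat k/k$ takes finitely many values, so $f(\lambda)=(1-\lambda)^{-r}-Ee^{\lambda Y}$ is smooth on $(-\infty,1)$. It is nonnegative by (4), and $f(0)=0$. Hence $f'(0)=0$ and $f''(0)\ge0$, that is, $EY=r$ and $EY^2\le r(r+1)$. ∎

Finally, as in [1, Corollary 12], we read off a number of repeats that ensures a prescribed accuracy and confidence.

**Corollary 6.** Let $\alpha>0$ and $0<\delta<1$. If

$$
r\ge\frac{\ln(2/\delta)}{\alpha-\ln(1+\alpha)},
$$

and in particular if $r\ge2(1+\alpha)\alpha^{-2}\ln(2/\delta)$, then for every $k\ge1$,

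$$
\Pr\big(\hat k\notin k(1\pm\alpha)\big)\le\delta.
$$

*Proof.* By Theorem 4 and (5), neither tail has probability greater than $e^{-rh(\alpha)}\le\delta/2$. ∎
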